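# The Dimension-Free Sample Complexity of Weak Stationarity in Nonsmooth Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limits of stationary points of sample average approximations are usually described by a weak Karush-Kuhn-Tucker condition, in which the subdifferential is taken inside the expectation. We ask how many scenarios are needed, uniformly in the dimension, to satisfy this condition with enlargement radius $\delta$ and residual $\gamma$. Suppose that the initial optimality gap is at most $\Delta$, that the Lipschitz modulus of the integrand has $L^q$ norm at most $G$ with $1<q\le\infty$, and that $G\delta\le\Delta$ and $\gamma\le G$. We give a scenario decomposition method that needs, up to logarithmic factors,
$$\frac{\Delta}{\delta\gamma}\Big(\frac G\gamma\Big)^{q/(q-1)}$$
scenarios. It works on any closed feasible set, without convexity, regularity or smoothness. If $G/\gamma$ exceeds a fixed power of $2+\log(\Delta/(\delta\gamma))$, no method can improve on this in high dimension by more than logarithmic factors, even with unlimited computation. For a bounded modulus the complexity is thus of order $\delta^{-1}\gamma^{-2}$. In the same range, moving the enlargement outside the expectation raises it to $\delta^{-1}\gamma^{-3}$. We apply the upper bound to stochastic programs with strongly monotone complementarity constraints.

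*Key words:* sample complexity; weak stationary points; random set-valued mappings; scenario decomposition; variance reduction

*MSC subject classification:* Primary: 90C15; secondary: 90C26, 90C33, 90C60

## 1. Introduction

Consider the stochastic program
$$\min_{x\in\mathscr X}\ F(x):=\mathbb E[v(x,\xi)],\qquad v(x,\xi):=f(x,y(x,\xi),\xi),\tag{1}$$
where $\mathscr X\subset\mathbb R^m$ is closed and $y(x,\xi)$ solves a nonsmooth system $H(x,y,\xi)=0$. The main examples are stochastic mathematical programs with equilibrium constraints (SMPECs). The integrand $v(\cdot,\xi)$ is typically Lipschitz, but neither convex nor Clarke regular. The distribution of $\xi$ is known only through $N$ independent scenarios.

Xu and Meng [24] proved that stationary points of the sample average approximation (SAA) of (1) accumulate at *weak* stationary points. Their proof passes through a relation of the form
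$$0\in\mathbb E[\partial_\delta v(x,\xi)]+\mathcal N_{\mathscr X}(x)+\gamma\mathbf B,\tag{2}$$
where $\partial_\delta v(x,\xi)$ collects the subgradients at points within distance $\delta$ of $x$, $\mathcal N_{\mathscr X}$ is the normal cone, and $\mathbf B$ is the unit ball. The enlargement stands inside the expectation, so each scenario may use its own nearby point. Their result is asymptotic. Here we ask how large $N$ must be before a point satisfying (2) can be found.

Uniform laws of large numbers for subdifferentials have since been studied by Shapiro and Xu [19], Davis and Drusvyatskiy [7], Ruan [17], and Tian and Royset [21, 22]. For general Lipschitz integrands, such laws cannot give sample sizes independent of $m$; see §6.

Dimension-free bounds are known for *Goldstein stationarity*, $0\in\partial_\delta F(x)+\gamma\mathbf B$, which implies (2) when $\mathscr X=\mathbb R^m$. Improving on Zhang et al. [25], Cutkosky et al. [6] reach it with $O(\delta^{-1}\gamma^{-3})$ stochastic gradients and show that this is optimal in their oracle model. See Liu et al. [14] for heavy tails and Kornowski [13] for recent work on oracle complexity. To our knowledge, these are the best dimension-free bounds previously available for (2). Oracle lower bounds such as those in [1, 6] do not settle our question, because a solver of (1) sees each sampled function in full. Foster et al. [11] study this distinction for convex problems.

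Our results are as follows. Let $\Delta$ bound the initial gap, let $G$ bound the $L^q$ norm of the Lipschitz modulus, and put $q'=q/(q-1)$. Assume $G\delta\le\Delta$ and $\gamma\le G$.

First, $(\Delta/(\delta\gamma))(G/\gamma)^{q'}$ scenarios suffice for (2), up to logarithmic factors, on every closed feasible set (Theorem 3.1). The failure probability decreases exponentially with the number of scenarios. For $q>2$ this improves the known exponent of $\gamma$. In mean estimation, moments beyond the second do not improve the exponent. Here they do, and for $q=\infty$ the dependence on $\gamma$ is $\gamma^{-2}$, as for estimating a single expected subgradient.

Second, the bound is optimal among all methods, up to logarithmic factors, provided $G/\gamma$ exceeds a power of a logarithm (Theorem 4.1). The same construction shows that Goldstein stationarity still needs order $\delta^{-1}\gamma^{-3}$ scenarios when $q=\infty$. The position of the enlargement therefore changes the statistical difficulty of the problem. The hard instances have exponentially large dimension, and we do not determine the complexity in a fixed dimension.

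The method gives each scenario its own copy of the decision, as in progressive hedging (Rockafellar and Wets [15]). It estimates the mean multiplier by recursive variance reduction [10, 26] on a binary tree, as in [2, 3]. Tilted proximal subproblems have also been used for variance reduction in smooth problems [27]. Variance reduction ordinarily relies on smoothness to keep successive gradients close. The new step is to delay the multipliers on all dyadic time scales. Every change in a scenario's subgradient then lowers a potential by enough to pay for the variance it creates.

The lower bound adapts fingerprinting arguments from adaptive data analysis [9, 12, 20] to a chain of stages in the spirit of Carmon et al. [4].

Section 2 fixes the setting. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats SMPECs, and §6 gives an example. Two lemmas are proved in the appendix.

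## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $S(x,\delta)$ for the closed ball. Positive and negative parts, $z^+$ and $z^-$, are taken coordinatewise, so that $z=z^+-z^-$. The normal cone $\mathcal N_{\mathscr X}(x)$ is the polar of the contingent cone. The letter $C$ denotes absolute constants.

**2.1. Weak stationarity.** For a Lipschitz function $\phi$ with Clarke subdifferential $\partial\phi$, let
$$\partial_\delta\phi(x):=\operatorname{conv}\bigcup_{z\in S(x,\delta)}\partial\phi(z).$$
The expectation of a random set is the set of expectations of its integrable selections. On a nonatomic probability space, as in [24], the convex hull does not affect this expectation. Define the *weak residual*
$$W_\delta(x):=\operatorname{dist}\big(0,\ \mathbb E[\partial_\delta v(x,\xi)]+\mathcal N_{\mathscr X}(x)\big).$$
Thus (2) says that $W_\delta(x)\le\gamma$.

If the Lipschitz modulus is integrable, then $\partial F(z)\subset\mathbb E[\partial v(z,\xi)]$ by Clarke [5, Theorem 2.7.2]. Hence
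$$\partial_\delta F(x)\subset\mathbb E[\partial_\delta v(x,\xi)].\tag{3}$$

Xu and Meng use an outer estimate of $\partial v$ built from generalized Jacobians of $H$. Our upper bound therefore also yields their relation. In our lower bound $H(x,y,\xi)=y$ and $f$ is continuously differentiable, so the two formulations coincide.

**2.2. The sampling model.** Fix $1<q\le\infty$, with $q'=1$ when $q=\infty$.

**Assumption 2.1.** *The set $\mathscr X$ is closed and $x_1\in\mathscr X$. The function $v$ is measurable in $\xi$, and $v(x_1,\xi)$ is integrable. Each $v(\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz on $\mathbb R^m$, where $\|\kappa(\xi)\|_{L^q}\le G$. Finally, $F(x_1)-\inf_{\mathscr X}F\le\Delta$.*

A *method* knows $v,\kappa,\mathscr X,x_1$ and the parameters, but not the distribution $P$ of $\xi$. It maps $N$ independent scenarios, and possibly independent random bits, measurably to a point $\hat x\in\mathscr X$. Its computation is unrestricted.

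## 3. A scenario decomposition method

In this section we construct the method and bound its sample size.

**3.1. The method.** Let $\delta>0$ and $0<\gamma\le G$. Put
$$\epsilon=\gamma/16,\qquad M=G(G/\epsilon)^{q'-1},\qquad \rho=6M/\delta .$$
Then $\mathbb E[\kappa\mathbf 1_{\{\kappa>M\}}]\le\epsilon$. Let $J$ be the least integer with
$$T:=2^J-1\ge\frac{192M(\Delta+G\delta)}{\delta\epsilon^2},\tag{4}$$
and put $\lambda=4J\rho$.

For $t\ge1$ and $0\le j<J$, let $t(j)$ be the largest multiple of $2^j$ that is smaller than $t$. For $t\le T$, let $2^{j_t}$ be the largest power of two dividing $t$, and put $t^-:=t-2^{j_t}=t(j_t)$.

*Scenario recursion.* Points $x_1,\dots,x_t$ determine functions $g_1,\dots,g_t$ of $\xi$. Set $g_0=0$. If $\kappa(\xi)>M$, set every $g_t(\xi)=0$. Otherwise start from $z_0=x_1$ and define
$$u_t=x_t-\frac1\lambda\sum_{j=0}^{J-1}g_{t(j)},\qquad \phi_t(z)=v(z,\xi)+\frac\rho2\|z-u_t\|^2,\qquad g_t=\rho(u_t-z_t).$$
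Here $z_t$ is chosen, by a fixed measurable rule, so that
$$\phi_t(z_t)\le\phi_t(z_{t-1})\quad\text{and}\quad g_t\in\partial_{\delta/2}v(z_t,\xi)+\epsilon\mathbf B.\tag{5}$$
A global minimizer of $\phi_t$ satisfies (5) and can be selected measurably [16, Theorem 14.37]. Any Clarke stationary point reached by descent from $z_{t-1}$ also satisfies (5).

*Master iteration.* Set $d_0=0$. For $t=1,\dots,T$:

1. Draw $5J2^{j_t}$ fresh scenarios, and run the recursion on each along $x_1,\dots,x_t$.
2. Let $d_t$ be $d_{t^-}$ plus the average of $g_t-g_{t^-}$ over these scenarios. Let $\hat d_t$ be the projection of $d_t$ onto $2M\mathbf B$.
3. Let $x_{t+1}$ be a measurably chosen nearest point of $\mathscr X$ to $x_t-\hat d_t/(8\rho)$.

Write $\mathbb E_\xi$ for expectation over a new scenario, with the iterates held fixed. Put
$$s_t=x_{t+1}-x_t,\qquad n_t=-\hat d_t-8\rho s_t,\qquad \bar g_t=\mathbb E_\xi[g_t],$$
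$$c_t=\|\bar g_t+n_t\|,\qquad e_t=\|d_t-\bar g_t\|,\qquad V_t=\mathbb E_\xi\|g_t-g_{t^-}\|^2 .$$
By (5), $\|g_t\|\le\min(\kappa+\epsilon,2M)$. Consequently $\|\hat d_t-\bar g_t\|\le e_t$. Since $x_t\in\mathscr X$, the nearest point property gives
$$n_t\in\mathcal N_{\mathscr X}(x_{t+1}),\qquad \langle\hat d_t,s_t\rangle\le-4\rho\|s_t\|^2.\tag{6}$$

**3.2. Three estimates.** We first show that $c_t$ controls the weak residual.

**Lemma 3.1.** *For $t\le T$, $W_\delta(x_{t+1})\le c_t+2\epsilon$.*

*Proof.* Suppose $\kappa(\xi)\le M$. Then $\|z_t-u_t\|\le2M/\rho$ and $\|u_t-x_t\|\le M/(2\rho)$. By (6), $\|s_t\|\le M/(2\rho)$. Hence $\|z_t-x_{t+1}\|\le\delta/2$, and (5) puts $g_t$ within $\epsilon$ of $\partial_\delta v(x_{t+1},\xi)$.

If $\kappa(\xi)>M$, then $g_t=0$ is within $\kappa(\xi)$ of that set. Projecting $g_t$ onto the set therefore gives a measurable selection whose mean is within $2\epsilon$ of $\bar g_t$. Now use the first part of (6). □

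The next estimate takes the place of smoothness. For $\kappa(\xi)\le M$ and $1\le t\le T+1$, define
$$\Pi_t(\xi)=\phi_t(z_t)+\frac1{2\lambda}\sum_{j=0}^{J-1}\|g_{t(j)}\|^2 .$$

**Lemma 3.2.** *If $\kappa(\xi)\le M$ and $t\le T$, then*
$$\Pi_{t+1}-\Pi_t\le\langle g_t,s_t\rangle+\rho\|s_t\|^2-\frac1{4\lambda}\|g_t-g_{t^-}\|^2 .$$

*Proof.* The index $(t+1)(j)$ equals $t$ for $j\le j_t$, and equals $t(j)$ otherwise. With $D_j=g_t-g_{t(j)}$, it follows that
$$u_{t+1}-u_t=s_t-\lambda^{-1}\sum_{j\le j_t}D_j.$$
By (5),
$$\phi_{t+1}(z_{t+1})\le\phi_{t+1}(z_t)=\phi_t(z_t)+\langle g_t,u_{t+1}-u_t\rangle+\frac\rho2\|u_{t+1}-u_t\|^2 .$$
Also $\|g_t\|^2-\|g_{t(j)}\|^2=2\langle g_t,D_j\rangle-\|D_j\|^2$. The terms $\langle g_t,D_j\rangle$ cancel, leaving
$$\Pi_{t+1}-\Pi_t\le\langle g_t,s_t\rangle+\rho\|s_t\|^2+\Big(\frac{\rho J}{\lambda^2}-\frac1{2\lambda}\Big)\sum_{j\le j_t}\|D_j\|^2 .$$
The coefficient of the sum is $-1/(4\lambda)$. Keep only the term $j=j_t$. □

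**Lemma 3.3.** $\displaystyle\sum_{t\le T}\mathbb E[e_t^2]\le\frac1{5J}\sum_{t\le T}\mathbb E[V_t]$.

*Proof.* The first $t-1$ batches determine $x_1,\dots,x_t$, and hence the functions $g_t$ and $g_{t^-}$. The sampling errors
$$\zeta_t=(d_t-\bar g_t)-(d_{t^-}-\bar g_{t^-})$$
are therefore martingale differences, with $\mathbb E\|\zeta_t\|^2\le\mathbb E[V_t]/(5J2^{j_t})$.

The vector $d_t-\bar g_t$ is the sum of the $\zeta_i$ along the chain $t,t^-,(t^-)^-,\dots$. An index $i$ belongs to this chain exactly when $i\le t<i+2^{j_i}$, which happens for $2^{j_i}$ values of $t$. Orthogonality of the $\zeta_i$ gives the result. □

**3.3. The sample size.** We can now state the upper bound.

**Theorem 3.1.** *Let $\delta>0$, $0<\gamma\le G$ and $0<\alpha<1$, and put*
$$N_*=\frac{\Delta+G\delta}{\delta\gamma}\Big(\frac G\gamma\Big)^{q'}.$$
*There is a method that uses at most $C_qN_*\log^2(2N_*)\log(2/\alpha)$ scenarios and, whenever Assumption 2.1 holds, returns $\hat x\in\mathscr X$ with*
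$$\operatorname{Prob}\{W_\delta(\hat x)\le\gamma\}\ge1-\alpha .$$
*The constant $C_q$ depends only on $q$.*

*Proof.* For $\kappa(\xi)>M$, set $\Pi_t(\xi)=v(x_t,\xi)$. Let $\bar\Pi_t=\mathbb E_\xi[\Pi_t]$. Since $u_1=z_0=x_1$, we have $\bar\Pi_1\le F(x_1)$. Since $\|z_{T+1}-x_{T+1}\|\le\delta$, we have $\bar\Pi_{T+1}\ge F(x_{T+1})-G\delta$. Thus
$$\bar\Pi_1-\bar\Pi_{T+1}\le\Delta+G\delta .$$

The scenarios with $\kappa>M$ contribute at most $\epsilon\|s_t\|$ to $\bar\Pi_{t+1}-\bar\Pi_t$. By Lemma 3.2 and (6),
$$\begin{aligned}\bar\Pi_{t+1}-\bar\Pi_t&\le(e_t+\epsilon)\|s_t\|-3\rho\|s_t\|^2-\frac{V_t}{4\lambda}\\&\le\frac{e_t^2+\epsilon^2}{4\rho}-\rho\|s_t\|^2-\frac{V_t}{16J\rho}.\end{aligned}$$
Moreover $c_t^2\le2e_t^2+128\rho^2\|s_t\|^2$. Therefore
$$\frac{c_t^2}{128}\le\rho(\bar\Pi_t-\bar\Pi_{t+1})+\frac{\epsilon^2}4+\frac{17}{64}e_t^2-\frac{V_t}{16J}.$$
Sum over $t$ and take expectations. By Lemma 3.3, the last two terms have a nonpositive total. If $\hat t$ is uniform on $\{1,\dots,T\}$, then (4) gives
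$$\mathbb E[c_{\hat t}^2]\le\frac{128\rho(\Delta+G\delta)}T+32\epsilon^2\le36\epsilon^2 .$$
So $c_{\hat t}\le12\epsilon$ with probability at least $3/4$. One run uses $5J\sum_t2^{j_t}=5J^22^{J-1}$ scenarios.

To raise the confidence, perform $k$ independent runs, with $k$ odd, and draw $k$ further batches of $T$ scenarios. For each run and each batch, estimate $c_{\hat t}$ by replacing $\bar g_{\hat t}$ with the batch average of $g_{\hat t}$. Since $\mathbb E_\xi\|g_{\hat t}\|^2\le4MG$, Chebyshev's inequality and (4) show that the error exceeds $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of the $k$ estimates for a run is within $\epsilon$ of $c_{\hat t}$, except with probability $e^{-k/8}$.

Return $x_{\hat t+1}$ from the run with the smallest median. Except with probability $4^{-k}+ke^{-k/8}$, this run has $c_{\hat t}\le14\epsilon$. Lemma 3.1 then gives $W_\delta(\hat x)\le16\epsilon=\gamma$. It suffices to take $k=O(\log(2/\alpha))$. □

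Each scenario requires at most $T$ subproblems per run, and none has to be solved globally. Indeed, (5) holds at any point that is no worse than $z_{t-1}$ and satisfies
$$\operatorname{dist}\big(0,\partial_{\epsilon/(2\rho)}\phi_t(z_t)\big)\le\epsilon/2.$$
This is the task performed by the randomized descent methods of [8, 23]. A solver's random seed may be treated as part of $\xi$. Because the sets in (2) are convex, this leaves their expectation unchanged.

## 4. A matching lower bound

In this section we show that the exponents in Theorem 3.1 cannot be improved. The auxiliary notation of §3 is no longer in use.

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $G\delta\le\Delta$ and $0<\gamma\le G$, put $\ell=2+\log(\Delta/(\delta\gamma))$, and suppose that $G/\gamma\ge\ell^c$. In each of the following cases there are a dimension $m$ and an integrand $v$, continuously differentiable in $x$, for which the assertion holds with $\mathscr X=\mathbb R^m$ and $x_1=0$.*

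(i) *Let $1<q\le\infty$. For every method with*
$$N\le\ell^{-cq'}\frac{\Delta}{\delta\gamma}\Big(\frac G\gamma\Big)^{q'},$$
*some distribution satisfying Assumption 2.1 gives $\operatorname{Prob}\{W_\delta(\hat x)\le\gamma\}\le1/5$.*

(ii) *Let $q=\infty$. For every method with*
$$N\le\ell^{-c}\frac{\Delta}{\delta\gamma}\Big(\frac G\gamma\Big)^{2},$$
*some distribution satisfying Assumption 2.1 gives $\operatorname{Prob}\{\operatorname{dist}(0,\partial_\delta F(\hat x))\le\gamma\}\le1/5$.*

Part (i) matches Theorem 3.1. Part (ii) is included for comparison, and matches the bound $O(\Delta G^2\delta^{-1}\gamma^{-3})$ of [6]. Both follow from the next proposition. For part (i) it is essential that the Lipschitz constant grows only polylogarithmically with the number $K$ of stages.

**Proposition 4.1.** *There are absolute constants $s_0,c_1$ with the following property. Let $s\ge s_0$, let $K\ge1$ be an integer, and put $\Lambda_0=(\log Ks)^{c_1}$. There exist a finite set $\Xi$, a function $v^0:\mathbb R^m\times\Xi\to\mathbb R$, and a family $\mathcal P$ of distributions on $\Xi$ such that:*

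(a) *for every $\xi$, both $v^0(\cdot,\xi)$ and its gradient are $\Lambda_0s$-Lipschitz;*

(b) *for $P\in\mathcal P$, the function $F^0=\mathbb E_P[v^0(\cdot,\xi)]$ has a $\Lambda_0$-Lipschitz gradient, and $F^0(0)-\inf F^0\le\Lambda_0K$;*

(c) *for every method with $N\le10^{-4}Ks^2$, some $P\in\mathcal P$ gives $\operatorname{Prob}\{\|\nabla F^0(\hat x)\|\le1/\Lambda_0\}\le1/10$.*

We first construct a hard search problem on a tree. We then build a function whose nearly stationary points solve it. A quantity is called *moderate* if it is bounded by an absolute power of $\log Ks$.

**4.1. A search problem.** Let $r$ be the power of two in $[(Ks)^7,2(Ks)^7)$. Put
$$L=32Kr,\qquad \tau=\frac1{1000K},\qquad\nu=\frac\tau{2K},\qquad\tau_k=\tau+2k\nu\quad(0\le k\le K).$$
For $p\in\mathbb R^r$ and $\sigma\subset\{1,\dots,r\}$, write
$$p[\sigma]=\frac1r\sum_{j\in\sigma}p_j,\qquad \operatorname{val}(p)=\frac1r\sum_jp_j^+.$$

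Consider a rooted tree of depth $K$. Each node $h$ of depth less than $K$ carries $L$ *blocks* $b=(h,l)$. Its children are the triples $(b,\sigma,\beta)$, where $b$ is one of these blocks, $\sigma\subset\{1,\dots,r\}$, and $\beta\in\tau\mathbb Z\cap[1/20,s+1]$. For large $s_0$, a node has at most $e^r/2$ children. There are therefore at most $e^{Kr}$ nodes and at most $e^{Kr}$ blocks.

Each block has a hidden vector $\theta_b\in\mathbb R^r$. All coordinates are independent, with density proportional to
$$\exp(-\theta^2/2-V(\theta)),\qquad V(\theta)=\cosh(\theta/A_0).$$
This law tends to the standard normal law as $A_0\to\infty$. Fix an absolute constant $A_0\ge1000$ for which $\operatorname{Prob}\{\theta\ge1/2\}\ge0.3$.

Given $\theta$, a *raw scenario* $g$ has independent coordinates $g_{b,j}\in\{-s,s\}$ with means
$$p_{b,j}=s\tanh(\theta_{b,j}/s).$$
If the path to $h$ consists of $(b_i,\sigma_i,\beta_i)$, $1\le i\le k$, put
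$$d(h,g)=\max_{i\le k}\big|g_{b_i}[\sigma_i]-\beta_i\big|,$$
with $d=0$ at the root. Call $h$ *valid* if $d(h,p)\le\tau_k+\nu$.

The observed scenario $\xi$ consists of
$$t_h=\mathbf 1\{d(h,g)\le\tau_k\},\qquad \tilde g_b=\mathbf 1\{d(h,g)\le\tau_{k+1}\}\,g_b,\tag{7}$$
for all nodes $h$ and blocks $b=(h,l)$, where $k$ is the depth of $h$. Let $\Xi$ be the set of possible values of $\xi$.

Put $B=A_0\log(6Kr)$. Call a block *rich* if $\operatorname{val}(p_b)\ge1/10$. Call $\theta$ *regular* if $\|p_b\|_\infty\le B$ for all $b$, and at least half of the blocks at each nonterminal node are rich. Let $\mathcal P$ consist of the laws of $\xi$ for regular $\theta$.

**Lemma 4.1.** *If $s_0$ is large enough, the following hold.*

(i) *The vector $\theta$ is regular with probability at least $9/10$.*

(ii) *For every $\theta$ and $h$, $\operatorname{Prob}\{|d(h,g)-d(h,p)|>\nu\mid\theta\}\le1/8$.*

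(iii) *A node of depth $K$ computed from $N\le10^{-4}Ks^2$ scenarios is valid with probability at most $1/400$, where the probability includes the draw of $\theta$.*

The next lemma provides a smooth function whose near-critical points identify sets $\sigma$ with a high score $p[\sigma]$. Both lemmas are proved in the appendix.

**Lemma 4.2.** *There is a function $\Psi(a,w;p)$, affine in $p\in\mathbb R^r$ and continuously differentiable in $(a,w)$, with the following properties. Here $a\in\mathbb R$, and $w$ is a finite-dimensional vector with a subvector $w^{\rm top}$ indexed by the sets $\sigma$.*

(i) *With $Q_p=C(1+\|p\|_\infty)\log^2r$, we have $|\Psi|\le Q_pa^2$ and $\|\nabla\Psi\|\le Q_p|a|$, and $\nabla\Psi$ is $Q_p$-Lipschitz.*

(ii) *Let $\epsilon_1=(CB\log r)^{-4}$. Suppose $\|p\|_\infty\le B$, $\operatorname{val}(p)>1/100$, $a>0$, and $\|w-\nabla_w\Psi(a,w;p)\|\le\epsilon_1a$. Then the restriction of $(w^{\rm top})^+$ to $\{\sigma:p[\sigma]\ge\operatorname{val}(p)-1/100\}$ has norm at least $a/2$.*

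**4.2. The integrand.** The decision is $x=(u,w)$. It has a scalar $u_h$ for each node other than the root, and a vector $w_b$ as in Lemma 4.2 for each block. Set $u_{\rm root}=1$ as a constant. Let $u_k$ collect the coordinates of depth $k$, and put
$$m_k=\|u_k\|^2,\qquad T_k=\sum_{l\ge k}m_l,\qquad\omega_k=\sqrt{1+T_k},\qquad \omega_{K+1}=1 .$$
Comparison with integrals gives, for sums over $k\ge1$,
$$\sum\frac{m_k}{\omega_k}\le2\|u\|,\qquad\sum\frac{m_k}{\omega_k^2}\le\log(1+\|u\|^2),\qquad\sum\frac{m_k}{\omega_k^3}\le2.\tag{8}$$
Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Write $n(z)=z/\sqrt{1+\|z\|^2}$.

*The coupling term.* For $h$ of depth $k\ge0$, put $a_h=\chi(T_k/7)u_h$. Only depths with $T_k\le14$ contribute, and their total mass is at most $14$. Hence $\|a\|^2\le14$, and the first two derivatives of $u\mapsto a$ are bounded by absolute constants.

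For $h=(b,\sigma,\beta)$, let $n(w)_h$ be the coordinate of $n(w)$ corresponding to $w^{\rm top}_{b,\sigma}$. With $\vartheta=\epsilon_1/30$, define
$$Y(u,w,\xi)=\sum_{b=(h,l)}\Psi\big(a_h/\sqrt L,\,w_b;\,\tilde g_b\big)+\vartheta\sum_{h\ne{\rm root}}t_h\,a_h\,n(w)_h .$$
For fixed $(b,\sigma)$, at most five values of $\beta$ have $t_h=1$. The last sum is thus a bilinear form of norm at most $\sqrt5$ in $(a,n(w))$, and so is its expectation.

A bar denotes expectation for a regular $\theta$. Since $Y$ is affine in $\xi$, Lemma 4.2(i) gives a moderate $P_1\ge1$ that bounds $|\bar Y|$, $\|\nabla\bar Y\|$ and the Lipschitz constant of $\nabla\bar Y$. We may take $P_1s$ to bound the same quantities for $Y$. After enlarging $P_1$, the chain rule also gives, for $h$ of depth $k\ge1$ with $T_k\le7$,
$$\big|\partial_{u_h}\bar Y-\vartheta\,\bar t_h\,n(w)_h\big|\le P_1|u_h|.\tag{9}$$
Indeed, the derivatives of the cutoffs contribute a moderate multiple of $u_h$, and $\|\nabla\Psi\|\le Q_p|a|$ controls the remaining term.

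*The selection term.* Put
$$P_2=P_1+(P_1+1)\sqrt{\log(1+400K^2)},\qquad A=200P_2 .$$
Let $\psi$ be smooth and convex, with $\psi(0)=0$, $\psi'=1/2$ on $[0,1]$ and $\psi'=2$ on $[2,\infty)$. Define
$$\varphi_k(y)=\frac A2\Big[\psi(\|y\|^2)-\sum_{h\text{ of depth }k}t_h(y_h^+)^2\Big],\qquad R_0(u,\xi)=\sum_{k=1}^K\varphi_k(y_k),\qquad y_k=\frac{u_k}{\sqrt{\omega_k}}.$$
The gradient of $\varphi_k$ is $CA$-Lipschitz and vanishes at zero. Also
$$\varphi_k\ge-A/2,\qquad|\varphi_k(y)|\le A\|y\|^2,\qquad\langle\nabla\varphi_k(y),y\rangle\ge A(\|y\|^2-3).\tag{10}$$

The division by $\sqrt{\omega_k}$ keeps the Lipschitz constant small. Along a line with unit direction $e$, we have $|\omega_k'|\le1$ and $|\omega_k''|\le1/\omega_k$. Hence
$$\|y_k'\|\le\frac{\|e_k\|}{\omega_k^{1/2}}+\frac{\|u_k\|}{\omega_k^{3/2}},\qquad \|y_k''\|\le C\Big(\frac{\|e_k\|}{\omega_k^{3/2}}+\frac{\|u_k\|}{\omega_k^{5/2}}\Big).$$
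By (8), it follows that
$$|R_0'|\le CA\sum\|y_k\|\|y_k'\|\le CA\big(1+\log(1+\|u\|^2)\big),$$
$$|R_0''|\le CA\sum\big(\|y_k'\|^2+\|y_k\|\|y_k''\|\big)\le CA\quad\text{almost everywhere}.$$
Direct differentiation gives
$$\nabla_{u_k}R_0=\frac{\nabla\varphi_k(y_k)}{\sqrt{\omega_k}}+\mu_ku_k,\qquad \mu_k=-\sum_{l=1}^k\frac{\langle\nabla\varphi_l(y_l),y_l\rangle}{2\omega_l^2}.\tag{11}$$
For $\|u\|\ge20K$, (10) and (11) imply
$$\langle\nabla R_0,u\rangle=\sum_k\Big(1-\frac{T_k}{2\omega_k^2}\Big)\langle\nabla\varphi_k(y_k),y_k\rangle\ge A\Big(\frac{\|u\|^2}{2\omega_1}-3K\Big)\ge\frac{A\|u\|}4 .$$

By (8) and (10), $|R_0|\le2A\|u\|$. Set
$$R=\zeta R_0+(1-\zeta)\,2A\|u\|,\qquad\zeta=\chi\big(\|u\|^2/(400K^2)\big).$$
Then $R(0,\xi)=0$ and $R\ge-AK/2$. Both $R$ and $\nabla R$ have moderate Lipschitz constants. The radial derivative of $R$ is at least $A/4$ for $\|u\|\ge20K$.

Finally, put $P_0=P_1+2$. Let $Z(w)=\|w\|^2/2$ for $\|w\|\le P_0$, and $Z(w)=P_0\|w\|-P_0^2/2$ otherwise. Define
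$$v^0(x,\xi)=R(u,\xi)+Z(w)-Y(u,w,\xi).$$
The estimates above prove parts (a) and (b) of Proposition 4.1.

**4.3. Nearly stationary points.** Put $\epsilon_2=\vartheta/(7(1+P_0))$. Its reciprocal is moderate.

**Lemma 4.3.** *Let $\theta$ be regular and $\|\nabla F^0(u,w)\|\le\epsilon_2$. Then $m_K\le7$, and the sum of $u_h^2$ over valid nodes of depth $K$ is at least $1/3$.*

*Proof.* Since $v^0$ is affine in $\xi$, the formulas of §4.2 apply to $F^0$ with $\bar t_h$ in place of $t_h$.

*Step 1: the coefficients $\mu_k$.* Both $\|\nabla Z\|$ and $\|\nabla\bar R\|$ are at most $P_1+1$. Hence $\|w\|<P_0$ and $\|u\|<20K$, so $\bar R=\bar R_0$ near $u$.

Take the inner product of (11) with $u_k$, and use $m_k=\omega_k^2-\omega_{k+1}^2$. With $\mu_0=0$, this gives
$$\mu_k\frac{\omega_k^2+\omega_{k+1}^2}{2\omega_k}=\mu_{k-1}\omega_k-\frac{\langle\nabla_{u_k}\bar R,u_k\rangle}{2\omega_k}.$$
The factor multiplying $\mu_k$ is at least $\max(\omega_{k+1},\omega_k/2)$. Induction, the Cauchy-Schwarz inequality and (8) give
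$$|\mu_k|\,\omega_k\le\sum_{l\le k}\frac{\|\nabla_{u_l}\bar R\|\,\|u_l\|}{\omega_l}\le P_2-P_1.\tag{12}$$

*Step 2: the deepest unit of mass.* Let $k_*$ be the largest $k\ge0$ with $T_k\ge1$. We claim that $T_{k_*}<7$. This is clear if $k_*=0$.

Otherwise write $m=m_{k_*}$ and $\omega=\omega_{k_*}$, so that $\omega^2<m+2$. If $m\ge2\omega$, then $\psi'(m/\omega)=2$ and $\omega^2\le2m$. By (11) and (12),
$$\|\nabla\bar R\|\ge(A-P_2)\sqrt m/\omega>P_1+1,$$
which is impossible. Thus $m<2\sqrt{m+2}$, so $m<6$, and the claim follows.

For $h$ of depth $k\ge\max(k_*,1)$, we now have $a_h=u_h$ and $\omega_k<3$. By (9), (11) and (12),
$$\partial_{u_h}F^0=\frac A{\omega_k}\Big(\psi'\big(\tfrac{m_k}{\omega_k}\big)u_h-\bar t_hu_h^+\Big)+\eta_h-\vartheta\,\bar t_h\,n(w)_h,\qquad|\eta_h|\le P_2|u_h|.\tag{13}$$

If $h$ is invalid, Lemma 4.1(ii) gives $\bar t_h\le1/8$. So if $h$ is invalid or $u_h<0$, the first term in (13) has absolute value at least $A|u_h|/8$. For these nodes,
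$$\frac A{16}|u_h|\le|\partial_{u_h}F^0|+\bar t_h|n(w)_h| .$$
The right side has Euclidean norm at most $1+\sqrt5<4$. The total mass $\sum u_h^2$ of these nodes is therefore at most $(64/A)^2\le1/6$. Since the root is valid, the valid nodes of depth at least $k_*$ with $u_h>0$ have mass at least $5/6$.

*Step 3: this mass cannot stop short of depth $K$.* Suppose the valid mass at depth $K$ is below $1/3$. Let $\mathcal V$ be the set of valid nodes with $u_h>0$ and depth in $[k_*,K-1]$. Its mass is at least $1/2$.

For $b=(h,l)$ with $h\in\mathcal V$, put $a_b=u_h/\sqrt L$. The rich blocks among these have $\sum a_b^2\ge1/4$. Since $d(h,g)$ is independent of $g_b$, Lemma 4.1(ii) gives $\mathbb E[\tilde g_b]=\pi_hp_b$ with $\pi_h\ge7/8$.

The $w$-gradient of the last term of $\bar Y$ has norm at most $\vartheta\sqrt{70}<9\vartheta$. Hence, summing over these blocks,
$$\sum_b\|w_b-\nabla_w\Psi(a_b,w_b;\pi_hp_b)\|^2\le(10\vartheta)^2=\epsilon_1^2/9 .$$
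Lemma 4.2(ii) therefore applies to a set of rich blocks with $\sum a_b^2\ge1/4-1/9>1/8$. For each of them, $(w_b^{\rm top})^+$ has norm at least $a_b/2$ on the sets $\sigma$ with $p_b[\sigma]\ge0.08$.

For such a pair $(b,\sigma)$ with $w^{\rm top}_{b,\sigma}>0$, let $h'=(b,\sigma,\beta)$, where $\beta$ is a grid point nearest to $p_b[\sigma]$. If $h'$ has depth $k+1$, then $d(h',p)\le\tau_k+\nu$. Lemma 4.1(ii) gives $\bar t_{h'}\ge7/8$.

Also $k+1>k_*$, so $m_{k+1}<1$ and $\psi'=1/2$ in (13). The first term of (13) is at most $-A|u_{h'}|/8$, whatever the sign of $u_{h'}$. Therefore
$$\partial_{u_{h'}}F^0\le-\frac{7\vartheta}{8(1+P_0)}\,w^{\rm top}_{b,\sigma}.$$
Summing squares gives
$$\|\nabla F^0\|\ge\frac{7\vartheta}{16\sqrt8\,(1+P_0)}>\epsilon_2,$$
a contradiction. □

*Proof of Proposition 4.1(c).* Take $c_1$ large enough that $1/\Lambda_0\le\epsilon_2$. Given an output $\hat x=(\hat u,\hat w)$, draw a node of depth $K$ with probability proportional to $\hat u_h^2$, or arbitrarily if $\hat u_K=0$.

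If $\theta$ is regular and $\|\nabla F^0(\hat x)\|\le\epsilon_2$, Lemma 4.3 shows that this node is valid with probability at least $1/21$. By Lemma 4.1(iii), these two conditions hold together with probability at most $21/400$. By Lemma 4.1(i), some regular $\theta$ has conditional success probability at most $1/10$. □

**4.4. Proof of Theorem 4.1.** Put
$$\Theta=\frac\Delta{\delta\gamma},\qquad\Lambda=s_0\ell^{2c_1},\qquad K=\Big\lfloor\frac\Theta{4\Lambda^4}\Big\rfloor,\qquad\varrho=2\Lambda^2\delta .$$
We have $\Theta\ge G/\gamma\ge\ell^c$ and $\ell\ge2$. For large $c$, it follows that $K\ge\Theta/(8\Lambda^4)\ge1$. Moreover $\Lambda\ge s_0\Lambda_0$ whenever $s_0\le s\le\Theta$.

*Part (i).* Take $s=s_0$ and $\pi=(2\Lambda^2\gamma/G)^{q'}\le1$. As is usual in lower bounds under moment conditions, we make informative scenarios rare. Let $\iota$ be an independent Bernoulli variable with mean $\pi$, and put
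$$v(x,(\iota,\xi))=\frac\iota\pi\,2\Lambda\gamma\varrho\;v^0(x/\varrho,\xi).$$
The modulus $\kappa=2\Lambda^2\gamma\iota/\pi$ has $L^q$ norm $G$. The initial gap is at most $2\Lambda^2\gamma\varrho K\le\Delta$. Thus Assumption 2.1 holds.

By Proposition 4.1(a),
$$\mathbb E[\partial_\delta v(x,(\iota,\xi))]\subset2\Lambda\gamma\Big(\nabla F^0(x/\varrho)+\frac1{2\Lambda}\mathbf B\Big).$$
So $W_\delta(x)\le\gamma$ implies $\|\nabla F^0(x/\varrho)\|\le1/\Lambda$.

For large $c$, the assumed bound on $N$ gives $N\pi\le10^{-5}K$. By Markov's inequality, with probability at least $9/10$ no more than $10^{-4}K$ scenarios have $\iota=1$. We record a scenario with $\iota=0$ as one fixed symbol, so it carries no information. On that event the method can be simulated from $\lfloor10^{-4}K\rfloor$ copies of $\xi$. Proposition 4.1(c) bounds its success probability by $1/10+1/10$.

*Part (ii).* Use the same formula with $\pi=1$ and $s=G/(2\Lambda^2\gamma)\ge s_0$. The integrand is $G$-Lipschitz, and the gap is at most $\Delta$. By Proposition 4.1(b), the displayed inclusion holds with $\partial_\delta F(x)$ on the left. For large $c$, the assumed bound on $N$ implies $N\le10^{-4}Ks^2$. Proposition 4.1(c) completes the proof. □

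## 5. Application in SMPECs

Suppose that $y(x,\xi)$ in (1) solves
$$0\le y\perp\Phi(x,y,\xi)\ge0 .$$
Assume that $f$ and $\Phi$ are measurable in $\xi$ and continuous in $(x,y)$. Assume also that $\Phi$ is strongly monotone in $y$ with modulus $\mu>0$ and $\kappa_1(\xi)$-Lipschitz in $x$, and that $f$ is $\kappa_2(\xi)$-Lipschitz in $(x,y)$. Each subproblem of §3 is then a single-scenario program with equilibrium constraints and a proximal term.

**Proposition 5.1.** *Let $\mathscr X$ be closed, let $v(x_1,\xi)$ be integrable, and let the gap at $x_1\in\mathscr X$ be at most $\Delta$. Put $\kappa=\kappa_2(1+\kappa_1/\mu)$.*

(i) *If $\|\kappa\|_{L^q}\le G$, the conclusion of Theorem 3.1 holds.*

(ii) *Suppose $\kappa\le G$. Suppose also that there are $C_0,L_0>0$ such that, for every $x\in\mathscr X$ and $\delta>0$, with probability at least $1-C_0\delta$ the function $v(\cdot,\xi)$ has an $L_0$-Lipschitz gradient on a neighborhood of $S(x,\delta)$. Put $L_1=2L_0+2GC_0$. Then $F$ is differentiable at every point of $\mathscr X$. For $0<\gamma\le G$, a point with*
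$$\operatorname{dist}\big(0,\nabla F(\hat x)+\mathcal N_{\mathscr X}(\hat x)\big)\le2\gamma$$
*can be found with probability at least $1-\alpha$ from $CN_1\log^2(2N_1)\log(2/\alpha)$ scenarios, where $N_1=\Delta L_1G\gamma^{-3}+G^2\gamma^{-2}$.*

*Proof.* Part (i). Let $y$ and $y'$ be the solutions at $x$ and $x'$. Complementarity gives $\langle\Phi(x,y,\xi)-\Phi(x',y',\xi),y-y'\rangle\le0$. Hence $\mu\|y-y'\|\le\kappa_1\|x-x'\|$, and Assumption 2.1 holds.

Part (ii). The diameter of $\mathbb E[\partial_\delta v(x,\xi)]$ is at most $L_1\delta$. By (3), $\partial F(x)$ is a singleton, and
$$\operatorname{dist}\big(0,\nabla F(x)+\mathcal N_{\mathscr X}(x)\big)\le W_\delta(x)+L_1\delta.$$
Apply Theorem 3.1 with $q=\infty$ and $\delta=\gamma/L_1$. □

The hypothesis in (ii) bounds the probability that a kink lies near a given decision. It allows every realization of $v$ to be nonsmooth.

## 6. An example

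The following variant of an example of Shalev-Shwartz et al. [18] shows that Theorem 3.1 has no analogue for arbitrary exact SAA solutions. Let $\xi$ be uniform on $\{0,1\}^m$, let $\mathscr X=\mathbb R^m$, and take
$$f(x,y,\xi)=\sqrt{1+\|y\|^2},\qquad\Phi_j(x,y,\xi)=y_j-\xi_jx_j .$$
Then $y_j=(\xi_jx_j)^+$, and $v$ is $1$-Lipschitz. Any $x_1$ in the unit ball has gap at most $1$.

If $m\ge2^{N+2}$, then with probability at least $1-e^{-4}$ some coordinate $j$ vanishes in all $N$ scenarios. The $j$th unit vector is then a global minimizer of the SAA problem. On the ball of radius $1/2$ around it, $\partial v/\partial x_j\ge\xi_j/4$. Its weak residual is therefore at least $1/8$ for every $\delta\le1/2$. In contrast, for $\delta=1/2$, Theorem 3.1 reaches residual $\gamma$ from $O(\gamma^{-2}\log^2(2/\gamma))$ scenarios, at any fixed confidence level and for every $m$.

## Appendix

**Proof of Lemma 4.1.** Let $\mathsf N$ be standard normal. By Jensen's inequality,
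$$\mathbb E[e^{V(\theta)}]=1/\mathbb E[e^{-V(\mathsf N)}]\le e^{\mathbb E[V(\mathsf N)]}\le e^2.\tag{14}$$

*Part (i).* By (14) and a union bound, all coordinates satisfy $V(\theta)\le3Kr$, except with probability $re^{2-2Kr}$. In that case $|p|\le|\theta|\le B$.

A coordinate with $\theta\ge1/2$ has $p\ge\tanh(1/2)>2/5$. A block is rich if a quarter of its coordinates have this property, which for large $r$ has probability at least $3/4$. By Hoeffding's inequality, fewer than half of the blocks at a given node are rich with probability at most $e^{-L/8}=e^{-4Kr}$. Take a union bound over the nodes.

*Part (ii).* Hoeffding's inequality bounds the probability by $2K\exp(-r\nu^2/(2s^2))$. This is at most $1/8$ for large $s_0$.

*Part (iii).* We give the method more information. From each raw scenario $g^i$, reveal $g^i_b$ for all blocks $b=(h,l)$ with $d(h,g^i)\le2\tau$. This record determines (7), because $\tau_k\le2\tau$.

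Whether a block is revealed is determined by blocks revealed at smaller depths. So the event that the record takes a given value simply fixes the revealed coordinates. Given all records, the coordinates of $\theta$ are therefore independent. Let $\mathcal S_b$ be the set of scenarios that reveal $b$. Since $g_{b,j}=\pm s$ has probability $e^{\pm\theta/s}/(2\cosh(\theta/s))$, the log posterior density $\mathcal L_{b,j}$ satisfies
$$\mathcal L'_{b,j}=s^{-2}\sum_{i\in\mathcal S_b}(g^i_{b,j}-p_{b,j})-\theta_{b,j}-V'(\theta_{b,j}),\qquad -\mathcal L''_{b,j}\le\frac N{s^2}+1+V(\theta_{b,j}).$$

Let the output have path $h_k=(b_k,\sigma_k,\beta_k)$, $1\le k\le K$. Put
$$X=\sum_k\sum_{j\in\sigma_k}\mathcal L'_{b_k,j}(\theta_{b_k,j}).$$
Let $V_*$ be the maximum of $\sum_k\sum_{j\le r}V(\theta_{b_k,j})$ over all paths of length $K$. By (14), $\mathbb E[e^{V_*}]\le e^{3Kr}$. Hence $\mathbb E[V_*]\le3Kr$ and $\operatorname{Prob}\{V_*>4Kr\}\le e^{-Kr}$.

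Condition on the records and the method's random bits, which fixes the path. Integration by parts gives $\mathbb E[\mathcal L']=0$ and $\mathbb E[(\mathcal L')^2]=-\mathbb E[\mathcal L'']$. By conditional independence,
$$\mathbb E[X^2]\le Kr(N/s^2+1)+3Kr\le5K^2r .$$
Thus $|X|\le Kr/200$, except with probability $C/r$.

Next fix a path, and assign each scenario to at most one stage. Sum $(g^i_{b_k}-p_{b_k})[\sigma_k]$ over the assigned pairs $(i,k)$. By Hoeffding's inequality, this sum exceeds $s\sqrt{6NK}$ with probability at most $e^{-3Kr}$. There are at most $e^{Kr}(K+1)^N\le e^{2Kr}$ choices of path and assignment. So the bound holds for all of them, except with probability $e^{-Kr}$.

For large $s_0$, these three exceptional events have total probability at most $1/400$. Suppose that none occurs and that the output is valid. Then $|p_{b_k}[\sigma_k]-\beta_k|\le3\tau$ for every $k$. We bound
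$$\Sigma=\sum_k\sum_{i\in\mathcal S_{b_k}}(g^i_{b_k}-p_{b_k})[\sigma_k]$$
in two ways.

We have $|V'|\le V/A_0$. For large $s_0$, also $|p-\theta|\le|\theta|^3/(3s^2)\le V(\theta)/A_0$. Hence $\theta+V'(\theta)\ge p-2V(\theta)/A_0$. The formula for $\mathcal L'$ gives
$$\frac\Sigma{s^2}\ge\frac Xr+K\Big(\frac1{20}-3\tau\Big)-\frac{2V_*}{A_0r}\ge\frac K{30}.$$

On the other hand, a term of $\Sigma$ with $d(h_k,g^i)\le2\tau$ is at most $5\tau$. Each scenario contributes at most one other term, because it reveals no later block of the path once $d(h_k,g^i)>2\tau$. The bound for assignments gives
$$\Sigma\le5\tau NK+s\sqrt{6NK}<Ks^2/30 .$$
This is a contradiction. □

**Proof of Lemma 4.2.** Let $I$ range over the dyadic intervals of $\{1,\dots,r\}$, and put $c_I=|I|/r$. Then $\sum_Ic_I=1+\log_2r$. Let $D=18000(1+\log_2r)$.

The vector $w$ has a component $w_I$ indexed by the subsets of $I$, and $w^{\rm top}$ is the component for the whole interval. Put
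$$z_I=w_I/\sqrt{c_I},\qquad n_I=n(z_I),\qquad S_I(\sigma)=|I|^{-1}\sum_{j\in\sigma}p_j .$$
If $I$ is a singleton, let $T_I=(1,1)$. If $I$ has halves $I'$ and $I''$, let
$$T_I=(n_{I'}+\mathbf 1_\emptyset)\otimes(n_{I''}+\mathbf 1_\emptyset),$$
where $\mathbf 1_\emptyset$ is the unit vector of the empty set. Define
$$\Gamma_I=\frac D2\sum_{\sigma\subset I}\Big[(1+S_I(\sigma))(n_{I,\sigma}^+)^2-(n_{I,\sigma}^-)^2\Big]+\langle n_I,T_I\rangle .$$
Set $\Psi(a,w;p)=a^2\sum_Ic_I\Gamma_I(w/a)$ for $a>0$, and $\Psi=0$ for $a\le0$. This is affine in $p$.

*Part (i).* As a function of $(n_I,n_{I'},n_{I''})$ on the product of unit balls, $\Gamma_I$ has value, gradient and gradient Lipschitz constant at most $Q'=CD(1+\|p\|_\infty)$.

With $a'=\sqrt{c_I}\,a$, the $I$th term of $\Psi$ is $a'^2$ times this function, evaluated at vectors $y/\sqrt{a'^2+\|y\|^2}$ with $y=w_I,\sqrt2w_{I'},\sqrt2w_{I''}$. These vectors have first and second derivatives in $(a',y)$ bounded by $C/a'$ and $C/a'^2$. So on $a'>0$ the term is bounded by $Q'a'^2$, and its gradient is bounded by $CQ'a'$ and is $CQ'$-Lipschitz. These bounds persist under extension by zero. Summing over $I$ proves (i), since each $w_I$ occurs in at most two terms.

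*Part (ii).* By homogeneity, assume $a=1$. Then
$$\|w-\nabla_w\Psi\|^2=\sum_Ic_I\|\varepsilon_I\|^2,\qquad\varepsilon_I=z_I-\nabla n(z_I)U_I,$$
where
$$U_I=D(1+S_I)n_I^++Dn_I^-+T_I+T_I'.$$
Here $T_I'=0$ for the whole interval. If $I$ has parent $\hat I$ and sibling $\check I$, then
$$T'_{I,\sigma}=2\sum_{\sigma'\subset\check I}n_{\hat I,\sigma\cup\sigma'}\,(n_{\check I}+\mathbf 1_\emptyset)_{\sigma'} .$$
Both $T_I$ and $T_I'$ have norm at most $4$. Thus $\|U_I\|\le Q:=D(B+1)+8$.

Call $I$ *accurate* if $\|\varepsilon_I\|\le\epsilon_0:=(Q+2)^{-3}/100$. In that case $\|z_I\|\le Q+1$. The matrix $\nabla n(z)$ has eigenvalue $(1+\|z\|^2)^{-3/2}$ along $z$, and $(1+\|z\|^2)^{-1/2}$ on the orthogonal complement. Inverting it gives, for accurate $I$,
$$D(1+S_I)n_I^++Dn_I^--\lambda_In_I+T_I+T_I'=\varepsilon_I',\qquad\|\varepsilon_I'\|\le\frac1{100},\tag{15}$$
where $\lambda_I=(1+\|z_I\|^2)^2$. Restricting (15) to the negative coordinates of $n_I$ gives $\|n_I^-\|\le9/D$.

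Call $I$ *sound* if $I$, its halves, its parent and its sibling, so far as they exist, are all accurate. For sound $I$, the preceding bound gives $\|(T_I')^-\|\le54/D$.

Define numbers in $[0,B]$ recursively. Let $\bar L_I=p_j^+$ if $I=\{j\}$, and $\bar L_I=(L_{I'}+L_{I''})/2$ otherwise. Let $L_I=(\bar L_I-90/D)^+$ if $I$ is sound, and $L_I=0$ otherwise. We prove two claims by induction on $|I|$.

(A) If $I$ is sound, then $n_I^+$ has norm at least $1/2$ on $\{S_I\ge\bar L_I-90/D\}$.

(B) If $I$ is accurate, then $(n_I+\mathbf 1_\emptyset)^+$ has norm at least $1/2$ on $\{S_I\ge L_I\}$.

If $L_I>0$, then (B) follows from (A). If $L_I=0$, it follows from the coordinate of the empty set, which is at least $1-9/D$.

To prove (A), note that there is a subset of $\{S_I\ge\bar L_I\}$ on which $T_I$ is nonnegative and has norm at least $1/4$. This is clear for singletons, and otherwise follows from (B) for the halves. Suppose $\lambda_I\le D(1+\bar L_I)$. On that subset, the first three terms of (15) then have a nonnegative sum. This gives $1/4\le1/100+54/D$, which is false.

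Thus $\lambda_I>D(1+\bar L_I)$, and $\|n_I\|^2=1-\lambda_I^{-1/2}\ge3/4$. On $\{S_I<\bar L_I-90/D\}$ we have $\lambda_I-D(1+S_I)\ge90$. So (15) bounds the norm of $n_I^+$ there by $1/10$. Together with $\|n_I^-\|\le9/D$, this proves (A).

An inaccurate interval $I$ makes intervals of total weight at most $5c_I$ unsound. Choose the constant in $\epsilon_1$ so that $\epsilon_1\le\epsilon_0/\sqrt{1000B}$. The unsound intervals then have total weight at most $5\epsilon_1^2/\epsilon_0^2\le1/(200B)$. In particular, the whole interval is sound. Summing the recursion for $c_IL_I$ gives
$$L_{\{1,\dots,r\}}\ge\operatorname{val}(p)-\frac{90(1+\log_2r)}D-\frac B{200B}=\operatorname{val}(p)-\frac1{100}>0 .$$
Claim (A) for the whole interval now proves (ii), because $(w^{\rm top})^+\ge n(w^{\rm top})^+$. □
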